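# A short proof of global convergence for the adaptive projection BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan, Zhao, Liu and Chen proposed an adaptive projection BFGS method and stated a global convergence theorem for it under the weak Wolfe-Powell line search. This paper gives a short, self-contained proof under their assumptions: the level set is bounded, gradient differences are bounded above and below by multiples of the distance between the points, and projection steps give sufficient decrease. The proof follows one quantity, a truncated trace-determinant potential. If the gradients stay away from zero, then ① no projection step increases the potential; ② no sufficiently late ordinary step increases it; ③ the matrices therefore remain well conditioned, which contradicts the line search conditions. The original hypothesis of infinitely many ordinary steps is not needed. A separate three-dimensional example shows that the lower bound on gradient differences cannot be omitted.

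**Keywords** BFGS method · Adaptive projection technique · Global convergence · Eigenvalue interlacing

## 1 Introduction

We study the problem

$$\min\{\varphi(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

with $\varphi$ continuously differentiable. Write $g=\nabla\varphi$ and $g_j=g(x_j)$, and let $\|\cdot\|$ be the Euclidean norm. At the point $x_j$, the BFGS method [1, 6, 7, 12] computes a direction from $B_jd_j=-g_j$ and chooses a step size $\alpha_j>0$. With

$$p_j=\alpha_jd_j,\qquad V_j=x_j+p_j,\qquad \delta_j=-g_j^Tp_j,\qquad y_j=g(V_j)-g_j,$$

the weak Wolfe-Powell (WWP) conditions on $\alpha_j$ read

$$\varphi(V_j)\le\varphi(x_j)-\zeta_1\delta_j,\tag{1.2}$$

$$g(V_j)^Tp_j\ge-\zeta_2\delta_j,\quad\text{that is,}\quad y_j^Tp_j\ge(1-\zeta_2)\delta_j,\tag{1.3}$$

where $0<\zeta_1<\zeta_2<1$. After the step $s_j=x_{j+1}-x_j$, the matrix is replaced by

$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+\frac{y_jy_j^T}{s_j^Ty_j}.\tag{1.4}$$

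Powell [11] established global convergence for convex functions. Byrd and Nocedal [2] shortened the analysis by means of the potential $\psi(B)=\operatorname{tr}B-\ln\det B$, which also underlies the recent complexity bounds of Ding et al. [5]. Without convexity the method can fail [3, 4, 10]. Li and Fukushima [9] restored convergence by skipping some updates, while Yuan et al. [14, 15] replaced some iterates by projections. The adaptive projection method (APT-BFGS) of Yuan, Zhao, Liu and Chen [16] belongs to the second family. Its main result is the global convergence theorem [16, Theorem 1].

The only earlier argument for that theorem known to us is the one in [16]. It combines two curvature lemmas, a Zoutendijk-type series, a counting lemma quoted from [9] and a subsequence extraction, and it treats the two signs of a tuning exponent separately. It also leaves one point open. The counting lemma controls $B_j$ along $s_j$ for at least half of the indices, but this gives information about $d_j$ only at ordinary steps. Those steps are assumed to be infinite in number, yet they could be too sparse to include any of the controlled indices.

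We replace this argument by a monotonicity argument for a truncated version of $\psi$. It needs no counting lemma, no subsequence, no distinction of signs and no assumption on the number of ordinary steps. Two ingredients are due to others. The one-step estimate for $\psi$ is that of Byrd and Nocedal [2], arranged as in [5, Lemma 2.3]. The use of eigenvalue interlacing for quasi-Newton updates goes back to Fletcher's analysis of quadratic functions [6]. What we add is the truncation, which allows any number of projection steps to occur without increasing the potential. The superlinear rate also discussed in [16] is not considered here.

Section 2 recalls the algorithm, and Section 3 contains the whole convergence proof. Section 4, which that proof does not use, shows that the result fails if the gradient is only assumed to be Lipschitz continuous.

## 2 Motivation and algorithm

Fix $\rho>0$, $\mu>\zeta_2\rho$ and an exponent $\alpha\in\mathbb R$. In our notation, the sufficient descent set and the projection coefficient of [16] are

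$$SD=\{j\mid\delta_j\ge\rho\|g_j\|^\alpha\|p_j\|^2\},\qquad P_j=\mu\|g_j\|^\alpha\|p_j\|^2+g(V_j)^Tp_j.\tag{2.1}$$

**Algorithm 1** (APT-BFGS [16])

- **step 1:** Take $x_0$, a symmetric positive definite $B_0$, $\zeta_1\in(0,\frac12)$, $\zeta_2\in(\zeta_1,1)$, and $\rho,\mu,\alpha$ as above. Set $j=0$.
- **step 2:** Stop if $g_j=0$. Otherwise solve $B_jd_j=-g_j$ and choose $\alpha_j>0$ satisfying (1.2) and (1.3).
- **step 3:** In **Case (a)**, $j\in SD$, take the ordinary step $s_j=p_j$. In **Case (b)**, $j\notin SD$, take the projection step $s_j=P_jy_j/\|y_j\|^2$.
- **step 4:** Set $x_{j+1}=x_j+s_j$, compute $B_{j+1}$ by (1.4), increase $j$ by one and go to step 2.

We consider runs that never stop. With the practical stopping test $\|g_j\|\le\epsilon$, $\epsilon>0$, Theorem 1 below gives termination after finitely many iterations.

The idea of the proof comes from Case (b), where $y_j$ is a multiple $\beta_js_j$ of $s_j$. Such an update inserts the eigenvalue $\beta_j$, and its other eigenvalues lie between consecutive old ones. The potential $\psi$ may still increase, because $\beta_j$ may contribute more than the eigenvalue it replaces. We therefore use a potential that ignores all eigenvalues in a fixed interval containing every $\beta_j$.

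## 3 Global convergence of APT-BFGS

We work under the two assumptions of [16].

**Assumption 1** The level set $S_0=\{x\mid\varphi(x)\le\varphi(x_0)\}$ is bounded, and there are constants $L_0\ge L_1>0$ such that

$$L_1\|x-x'\|\le\|g(x)-g(x')\|\le L_0\|x-x'\|,\qquad x,x'\in\mathbb R^n.\tag{3.1}$$

**Assumption 2** For $j\notin SD$, the accepted step size gives $\varphi(x_{j+1})\le\varphi(x_j)-\zeta_1\delta_j$.

*Remark 1* In [16], condition (3.1) is written with the symbol $O(\cdot)$ and described as the two differences having the same order. Both inequalities are used there: $L_0$ in its (3.15), and $L_1$ in the estimate preceding its (3.28). Theorem 2 below shows that this two-sided reading is necessary. Assumption 2 is stated in the form in which it is applied in [16, (3.4)].

**Lemma 1** *Let Assumption 1 hold, and put $\eta=\min\{(1-\zeta_2)\rho,\ \mu-\zeta_2\rho\}>0$. For every $j$, the matrix $B_j$ is positive definite, $\delta_j>0$, and*

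$$\eta\|g_j\|^\alpha\|p_j\|^2\le s_j^Ty_j\le(L_0+\mu\|g_j\|^\alpha)\|p_j\|^2.\tag{3.2}$$

*Proof* Suppose that $B_j$ is positive definite. Then $\delta_j>0$, and $y_j\neq0$ by (1.3). In Case (a), $s_j^Ty_j=y_j^Tp_j$, and

$$(1-\zeta_2)\rho\|g_j\|^\alpha\|p_j\|^2\le(1-\zeta_2)\delta_j\le y_j^Tp_j\le L_0\|p_j\|^2.$$

In Case (b), $s_j^Ty_j=P_j$, and the last term of $P_j$ satisfies

$$-\zeta_2\rho\|g_j\|^\alpha\|p_j\|^2\le-\zeta_2\delta_j\le g(V_j)^Tp_j\le y_j^Tp_j\le L_0\|p_j\|^2.$$

This proves (3.2). By the Cauchy-Schwarz inequality, the first two terms of (1.4) form a positive semidefinite matrix whose kernel is spanned by $s_j$. Since $s_j^Ty_j>0$, adding the third term makes $B_{j+1}$ positive definite, and the induction continues. □

For $K\ge1$ and a positive definite matrix $B$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, define

$$h(t)=\max\{t-\ln t-K,\ 0\},\qquad \Psi(B)=\sum_{i=1}^nh(\lambda_i).$$

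Since $t-\ln t>0$, we have

$$\psi(B)-nK\le\Psi(B)\le\psi(B).\tag{3.3}$$

We use the classical interlacing theorem [8, Section 4.3]: if a symmetric matrix $A$ has eigenvalues $\sigma_0\le\dots\le\sigma_{n-1}$ and $A+zz^T$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, then $\lambda_i\le\sigma_i\le\lambda_{i+1}$ for $1\le i\le n-1$.

**Lemma 2** *Let $B_+$ be the update (1.4) of a positive definite matrix $B$ by a pair $(s,y)$ with $s^Ty>0$, and put $\beta=\|y\|^2/s^Ty$.*

*(a) In all cases,*

$$\Psi(B_+)\le\Psi(B)+nK+\beta+\ln\frac{(s^TBs)^2}{\|Bs\|^2\,s^Ty}.$$

*(b) If $y$ is a multiple of $s$, then $\Psi(B_+)\le\Psi(B)+h(\beta)$.*

*Proof* (a) Put $q=\|Bs\|^2/s^TBs$, so that $\operatorname{tr}B_+=\operatorname{tr}B-q+\beta$. Applying $\det(I+UW^T)=\det(I_2+W^TU)$ with $U=(-s/s^TBs,\ B^{-1}y/s^Ty)$ and $W=(Bs,\ y)$ gives

$$\det(B^{-1}B_+)=\det\begin{pmatrix}0&1\\-s^Ty/s^TBs&*\end{pmatrix}=\frac{s^Ty}{s^TBs}.$$

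Hence $\psi(B_+)-\psi(B)=\beta-q+\ln(s^TBs/s^Ty)$. Now use $-q\le-\ln q$ and (3.3).

(b) The matrix $A=B-Bss^TB/s^TBs$ is positive semidefinite with $As=0$. Let its eigenvalues be $0=\sigma_0\le\sigma_1\le\dots\le\sigma_{n-1}$. Here $y=\beta s$, so $B_+=A+\beta ss^T/\|s\|^2$ has eigenvalues $\beta,\sigma_1,\dots,\sigma_{n-1}$.

Write $h=h_-+h_+$ with $h_-(t)=h(\min\{t,1\})$ and $h_+(t)=h(\max\{t,1\})$. Both parts are nonnegative, $h_-$ is nonincreasing and $h_+$ is nondecreasing. By interlacing,

$$\sum_{i=1}^{n-1}h(\sigma_i)\le\sum_{i=1}^{n-1}\big[h_-(\lambda_i)+h_+(\lambda_{i+1})\big]\le\Psi(B).\qquad\square$$

**Theorem 1** *Under Assumptions 1 and 2, every infinite run of Algorithm 1 satisfies*

$$\liminf_{j\to\infty}\|g_j\|=0,$$

*whether $SD$ is finite or infinite.*

*Proof* By (1.2) and Assumption 2, every step lowers $\varphi$ by at least $\zeta_1\delta_j>0$. So the iterates remain in the compact set $S_0$, the gradients $g_j$ are bounded, and $\delta_j\to0$.

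Suppose that $\|g_j\|\ge\epsilon_0>0$ for all $j$. Then $\|g_j\|^\alpha$ lies between two positive constants, whatever the sign of $\alpha$. By (3.1) and (3.2), all the numbers $\beta_j=\|y_j\|^2/s_j^Ty_j$ lie in one interval $[m,M]\subset(0,\infty)$. Let $K$ be the maximum of $t-\ln t$ on $[m,M]$, so that $h(\beta_j)=0$ for all $j$.

**Case (a):** $j\in SD$. Here $B_js_j=-\alpha_jg_j$, $s_j^TB_js_j=\alpha_j\delta_j$ and $s_j^Ty_j\ge(1-\zeta_2)\delta_j$. Lemma 2(a) gives

$$\Psi(B_{j+1})-\Psi(B_j)\le nK+M+\ln\frac{\delta_j}{(1-\zeta_2)\epsilon_0^2},$$

which is negative once $j$ is large.

**Case (b):** $j\notin SD$. Here $y_j$ is a multiple of $s_j$, and Lemma 2(b) gives $\Psi(B_{j+1})\le\Psi(B_j)$.

Thus $\Psi(B_j)$ is eventually nonincreasing, and hence bounded. Since $h(t)\to\infty$ as $t\to0$ and as $t\to\infty$, the eigenvalues of all the $B_j$ lie in one interval $[a,b]\subset(0,\infty)$. Therefore $\|d_j\|\ge\epsilon_0/b$, and

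$$\delta_j=\alpha_jd_j^TB_jd_j\ge a\|d_j\|\|p_j\|\ge\frac{a\epsilon_0}{b}\|p_j\|.$$

Together with (1.3) and (3.1), this yields

$$(1-\zeta_2)\delta_j\le L_0\|p_j\|^2\le L_0\Big(\frac{b}{a\epsilon_0}\Big)^2\delta_j^2.$$

So $\delta_j$ is bounded away from zero, contradicting $\delta_j\to0$. □

*Remark 2* Under Assumptions 1 and 2 the whole sequence converges. Indeed, $\varphi$ has a minimizer $x^*\in S_0$, and by (3.1) it is the only stationary point. Theorem 1 and $L_1\|x_j-x^*\|\le\|g_j\|$ give a subsequence tending to $x^*$. By monotonicity $\varphi(x_j)\to\varphi(x^*)$, so every accumulation point is a minimizer and equals $x^*$.

*Remark 3* The uniqueness of the stationary point shows that (3.1) is restrictive. However, the proof of Theorem 1 needs $\beta_j\ge m$ only in Case (b). The theorem therefore remains true if the left inequality of (3.1) is replaced by $\|y_j\|\ge L_1\|p_j\|$ for $j\notin SD$.

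## 4 Failure under a one-sided Lipschitz condition

This section justifies Remark 1. As in earlier counterexamples for the unmodified method [3, 4, 10], we prescribe the run first and interpolate a function afterwards. The use of Whitney extension for this purpose follows Mascarenhas [10].

**Theorem 2** *Let $n=3$, $\alpha=0$, $\rho=\frac12$, $\mu=1$, $\zeta_1\in(0,\frac12)$ and $\zeta_2\in(\zeta_1,1)$. There is a function with Lipschitz continuous gradient and bounded level sets such that, for suitable $x_0$, $B_0$ and WWP step sizes, Algorithm 1 satisfies Assumption 2, the set $SD$ is infinite, and $g_j\to\bar g\ne0$.*

*Proof* For $H=B^{-1}$, the update (1.4) takes the standard form

$$H_+=EHE^T+\frac{ss^T}{s^Ty},\qquad E=I-\frac{sy^T}{s^Ty}.$$

The run consists of cycles of three iterations, and cycle $k\geq0$ has scale $t=16^{-k}t_0$. Constants in $O(\cdot)$ are independent of $k$ and $t_0$, and $t_0>0$ is taken sufficiently small. Each cycle starts with

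$$H=\Lambda vv^T+\lambda uu^T+ee^T,\qquad\Lambda\ge t^{-18},\quad\lambda\ge t^{-6},\tag{4.1}$$

where $v,u$ are orthonormal, $(v,u,e)$ is a basis with dual basis $(\hat v,\hat u,\hat e)$, and $\|e\|,\|\hat e\|\le2$. Then $\hat v=v-(v^Te)\hat e$ and $\hat u=u-(u^Te)\hat e$ are bounded too. The first cycle starts at $x_0=0$ with an orthonormal basis.

**The first iteration of a cycle.** Put $R=16^{10}$, $\kappa=1/(\lambda t^2)\le t^4$ and $w=u+\kappa e$. Prescribe $g=\hat e+t^2\hat u$, so that $Hg=\lambda t^2w$, and take

$$p=-t^2w,\qquad y=-t^2(R\hat v+\hat u).$$

Then $\delta=t^2(t^2+\kappa)$, $y^Tp=t^4$ and $\|p\|^2=t^4(1+O(t^4))$. So this is an ordinary step, with $g(V)^Tp=O(t^2)\delta$. Since $Ev=v-Rw$, $Eu=-\kappa e$ and $Ee=e$,

$$H_+=\Lambda(v-Rw)(v-Rw)^T+ww^T+e'e'^T,\qquad g_+=\hat e-Rt^2\hat v,$$

where $e'=(1+\lambda\kappa^2)^{1/2}e$.

Let $\Pi=\operatorname{span}\{v,w\}$ and $\nu=(1+\lambda\kappa^2)^{-1/2}(\hat e-\kappa\hat u)$. Then $\nu\perp\Pi$ and $\nu^Te'=1$. Because $\lambda\kappa^2\le t^2$, we also have $\|e'\|\le(1+t^2)\|e\|$ and $\nu=\hat e+O(t^2)$.

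**The second and third iterations.** Both start from data of the form

$$H=\Lambda_1aa^T+F+ff^T,\qquad g=\nu+O(t^2),\qquad\tau:=-a^Tg\ge t^8.\tag{4.2}$$

Here $a\in\Pi$ is a unit vector and $\Lambda_1\ge t^{-18}$. The matrix $F$ is positive semidefinite, with range in $\Pi$ and norm $O(1/t)$. The vector $f$ satisfies $\nu^Tf=1$ and $\|f\|\le\|e'\|$. Note that $\tau=O(t^2)$, since $a\perp\nu$. For the second iteration, (4.2) holds with $a=(v-Rw)/\|v-Rw\|$, $\Lambda_1\ge R^2\Lambda$ and $\tau=R(t^2+\kappa)/\|v-Rw\|\ge t^2/2$.

From $d=\Lambda_1\tau a+O(1/t)$ and $\Lambda_1\tau^2\ge t^{-2}$ we get $d/\|d\|=a+O(t\tau)$. Let $b\in\Pi$ be a unit vector orthogonal to $a$. Put $r=t$ in the second iteration and $r=t/4$ in the third. Prescribe $y=\tau(a+b)$, and choose the step size so that $\|p\|^2=r\|y\|$. Then

$$\|p\|=O(t^{3/2}),\qquad\tau=O(t^{1/2})\|p\|,$$

and both $\delta$ and $y^Tp$ are of the form $\tau\|p\|(1+O(t))$. So this is a projection step, with $g(V)^Tp=O(t)\delta$ and $P=\|p\|^2(1+O(t))$. The step $s$ lies in $\Pi$ and has length $r(1+O(t))$.

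Now $E$ is the orthogonal projector onto $y^\perp$. With $a'=(a-b)/\sqrt2$ and $b'=(a+b)/\sqrt2$, it follows that

$$H_+=\Lambda'a'a'^T+\lambda'b'b'^T+(Ef)(Ef)^T,\qquad\Lambda'\ge\frac{\Lambda_1}2,\quad\lambda'=\frac{r(1+O(t))}{\sqrt2\,\tau},$$

where $\nu^TEf=1$ and $\|Ef\|\le\|f\|$. The gradient at the new iterate is still free to be chosen.

After the second iteration, $\lambda'=O(1/t)$. We prescribe the gradient $\nu-t^8a'$, which restores (4.2) with $\tau=t^8$. After the third iteration,

$$\Lambda'\ge R^2\Lambda/4\ge(t/16)^{-18},\qquad\lambda'\ge t^{-7}/6\ge(t/16)^{-6}.$$

This restores (4.1) at scale $t/16$, with $(a',b',Ef,\nu)$ in place of $(v,u,e,\hat e)$.

During one cycle, $\|e\|$ grows by a factor of at most $1+t^2$ and $\hat e$ moves by $O(t^2)$. So both norms stay below 2, and $\hat e$ converges to a vector $\bar g$ of norm $1+O(t_0^2)$. The vector $\nu$ and all gradients prescribed in the cycle equal $\bar g+O(t^2)$. Condition (1.3) holds at every step, because $g(V)^Tp=O(t)\delta$.

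**Function values.** Split the points of a cycle starting at index $j$ into the two groups $\{x_j,\ x_{j+1}=V_j,\ V_{j+1}\}$ and $\{x_{j+2},V_{j+2}\}$. Number all groups consecutively by $i\ge0$, and put $r_i=4^{-i}t_0$. Group $i$ has diameter $O(r_i^{3/2})$, and the projection step leaving it has length $r_i(1+O(r_i))$. Since $\sum_{l>i}r_l=r_i/3$, the points form a bounded set, and group $i$ is at distance at least $r_i/2$ from all later groups.

At the first point $z$ of group $i$, set $\varphi(z)=\bar g^Tz+r_i^2$. At every trial point, set $\varphi(V_j)=\varphi(x_j)-\delta_j/2$, which gives (1.2). For $x_j$ in group $i$, both $\delta_j$ and $(g_j-\bar g)^Tp_j$ are $O(r_i^3)$, and hence so is $\bar g^Tp_j$. Thus, throughout group $i$,

$$\varphi(z)=\bar g^Tz+r_i^2+O(r_i^3),\qquad g(z)=\bar g+O(r_i^2).\tag{4.3}$$

For the projection step leaving this group, $\bar g^Ts_j=(\bar g-\nu)^Ts_j=O(r_i^3)$. Hence

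$$\varphi(x_{j+1})-\varphi(x_j)=-\tfrac{15}{16}r_i^2+O(r_i^3)\le-\zeta_1\delta_j,$$

which is Assumption 2.

**Interpolation.** We claim that any two prescribed points satisfy

$$g(z')-g(z)=O(\|z'-z\|),\qquad\varphi(z')-\varphi(z)-g(z)^T(z'-z)=O(\|z'-z\|^2).\tag{4.4}$$

Given the first estimate, it suffices to check the second for one ordering of each pair. There are three kinds of pairs.

- For points of different groups, (4.4) follows from (4.3) and the separation of the groups.
- For $(x_j,V_j)$, the two left sides are $y_j=O(\|p_j\|)$ and $\delta_j/2=O(\|p_j\|^2)$.
- For $(x_j,V_{j+1})$ in a three-point group, they are $y_j+y_{j+1}$ and $(\delta_j+\delta_{j+1})/2+y_j^Tp_{j+1}$. Since $\|p_j\|=O(t^2)$ and $\|p_{j+1}\|^2\ge t^3/2$, we have $\|p_j\|\le\|p_{j+1}\|/2\le\|V_{j+1}-x_j\|$, and (4.4) follows.

The data, together with (4.4), extend by continuity to the closure of the set of points. Whitney's extension theorem [13, Chapter VI, Theorem 4] states that data on a compact set satisfying (4.4) with a uniform constant are the values and gradients of a bounded $C^1$ function on $\mathbb R^n$ with Lipschitz gradient. Add to this function the squared distance to a closed ball containing all the points. The data are unchanged, the gradient remains Lipschitz, and the level sets become bounded. □

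## 5 Conclusions and future works

Under Assumptions 1 and 2, the global convergence of APT-BFGS follows from one fact: if the gradients stayed away from zero, the truncated potential would eventually be nonincreasing. The argument covers every exponent $\alpha$ and every pattern of ordinary and projection steps. It uses the lower bound on gradient differences only at projection steps, and Theorem 2 shows that this bound cannot simply be deleted.

Two questions remain: (i) whether the projection step can be modified so that a Lipschitz gradient suffices; (ii) under which conditions a step size satisfying Assumption 2 exists, a question already raised in [16].

## References

1. Broyden, C.G.: The convergence of a class of double-rank minimization algorithms 2. The new algorithm. IMA J. Appl. Math. **6**(3), 222–231 (1970)
2. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**(3), 727–739 (1989)
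3. Dai, Y.-H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**(3), 693–701 (2002)
4. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
5. Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)
6. Fletcher, R.: A new approach to variable metric algorithms. Comput. J. **13**(3), 317–322 (1970)
7. Goldfarb, D.: A family of variable-metric methods derived by variational means. Math. Comput. **24**(109), 23–26 (1970)
8. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2013)
9. Li, D., Fukushima, M.: On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. SIAM J. Optim. **11**(4), 1054–1064 (2001)
10. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014)
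11. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings, vol. 9, pp. 53–72 (1976)
12. Shanno, D.F.: Conditioning of quasi-Newton methods for function minimization. Math. Comput. **24**(111), 647–656 (1970)
13. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)
14. Yuan, G., Sheng, Z., Wang, B., Hu, W., Li, C.: The global convergence of a modified BFGS method for nonconvex functions. J. Comput. Appl. Math. **327**, 274–294 (2018)
15. Yuan, G., Wang, X., Sheng, Z.: The projection technique for two open problems of unconstrained optimization problems. J. Optim. Theory Appl. **186**(2), 590–619 (2020)
16. Yuan, G., Zhao, X., Liu, K., Chen, X.: An adaptive projection BFGS method for nonconvex unconstrained optimization problems. Numer. Algorithms (2023). https://doi.org/10.1007/s11075-023-01626-6
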